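# Delay Can Be Exponentially Large in a Lightly Loaded Energy Harvesting Relay Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a source and a relay that reach a destination by random access, with Bernoulli traffic, Bernoulli energy harvesting at unequal rates, and unlimited batteries. The known bounds on the stability region are the same for all transmission probabilities above the harvesting rates. We show that the inner bound cannot be strengthened to a polynomial delay guarantee. For arrival rates of order $\epsilon\to0$ in a fixed proportion, we give transmission probabilities close to one at which the network is stable and its mean delay is $\exp(\Theta(1/\epsilon))$. For this choice we determine the constant in the exponent and the limit law of the rescaled logarithm of the backlog. With fixed transmission probabilities below one, the same traffic has bounded delay.

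## I. Introduction

A node that harvests energy can save what it collects while it has nothing to send. On a shared channel these savings also affect its neighbors, since they determine how long the node can keep contending. Jeon and Ephremides [1] gave inner and outer bounds on the stability region of two such nodes under slotted ALOHA.

Pappas, Kountouris, Jeon, Ephremides and Traganitis [2] obtained the corresponding bounds under network-level cooperation, where one node forwards packets that it overhears from the other. In [3] they showed that the two bounds have the same closure over the transmission probabilities. Harvesting from interference was treated in [4]. In [1]–[3], the transmission probability $q$ and the harvesting rate $\delta$ of a node with an unlimited battery enter the bounds only through $\min(\delta,q)$. Judged by these bounds, all choices $q\ge\delta$ are equally good.

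Less is known about delay. Sidi and Segall [5] computed it for two symmetric ALOHA queues without energy constraints. Chen et al. [6] computed it for a queue that shares the channel with a harvesting node sending status updates. We know of no earlier sharp delay estimate for the network of [2] when a battery empties repeatedly.

In this paper, we prove a lower bound that limits how far the guarantee of [2] can be strengthened. We keep the model of [2], take the two harvesting rates to be different, and let the arrival rates tend to zero along a ray. For an explicit choice of transmission probabilities, which depends on the load, the mean delay is exponential in the reciprocal of the load. A matching upper bound gives the exact exponent for this choice. We also show that when both nodes transmit whenever they can, the mean delay grows at least as the inverse square of the load. In both cases the mean number of packets in the network diverges as the traffic vanishes.

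The difficulty lies in a random walk with zero drift in the quadrant, which the queues follow while energy lasts. We use the harmonic function of Varadhan and Williams [7], together with Lyapunov function methods from [8], [9]. The critical exponent for the return time of a fixed walk of this type is known from [9]. Our walk degenerates with the load, and we need its occupation times to within a factor $1+o(1)$ over exponentially large distances.

Section II gives the model and Section III states the results. Section IV contains the proofs, and Section V concludes.

## II. System Model

A source $S$ and a half-duplex relay $R$ send packets to a destination $D$ over a slotted collision channel with erasures. Node $k\in\{S,R\}$ holds $Q_k$ packets and $B_k$ energy units, with no limit on either. It is *active* when both are positive, and it then transmits with probability $q_k$. Let $T_k$ indicate a transmission. Let $U_S=T_S(1-T_R)$ and $U_R=T_R(1-T_S)$ indicate *lone* transmissions.

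The link success probabilities are $p_{SD}$, $p_{SR}$ and $p=p_{RD}>0$. The relay takes over each source packet that it decodes and $D$ does not. Put
$$\alpha=p_{SD}+(1-p_{SD})p_{SR}>0,\qquad f=(1-p_{SD})p_{SR}/\alpha .$$
Thus $f$ is the fraction of source packets that are relayed. With the timing convention of [1], the increments in one slot are
$$\Delta Q_S=A_S-uU_S,\qquad \Delta Q_R=A_R+vU_S-wU_R,\qquad \Delta B_k=H_k-T_k. \tag{1}$$
Here $A_k,H_k,u,v,w$ are Bernoulli variables with means $\lambda_k,\delta_k,\alpha,f\alpha,p$. We have $v\le u$, and otherwise all inputs are independent.

The total arrival rate at the relay is $\lambda_T=\lambda_R+f\lambda_S$. The nodes need lone transmissions at the rates
$$x_S=\lambda_S/\alpha,\qquad x_R=\lambda_T/p .$$
Whenever $q_k\ge\delta_k$ for both nodes, the inner bound of [2] reads
$$x_S<\delta_S(1-\delta_R),\qquad x_R<\delta_R(1-\delta_S). \tag{2}$$

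Throughout, we make two assumptions.

- The harvesting rates $\delta_S,\delta_R\in(0,1)$ are different. We write $\delta=\min(\delta_S,\delta_R)$.
- The arrival rates are $(\lambda_S,\lambda_R)=\epsilon(\ell_S,\ell_R)$, where $\ell_S>0$, $\ell_R\ge0$ and $\ell_R+f\ell_S>0$.

We let $\epsilon\to0$ with the links, the harvesting rates and $(\ell_S,\ell_R)$ fixed. In particular, (2) holds with a fixed margin. Positive constants $c,C$ do not depend on $\epsilon$ and may change from line to line.

Following [2], [10], the network is *stable* if the law of $Q^t=(Q_S^t,Q_R^t)$ converges to a probability law. We write $\Pr(Q\in\cdot)$ for the limit and put $|Q|=Q_S+Q_R$. In every case below, the limit does not depend on the initial state and also gives the almost sure time averages. By Little's law, the mean delay of a packet is
$$\bar D=\frac{\mathbb E|Q|}{\lambda_S+\lambda_R}.$$

## III. Main Results

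Consider the transmission probabilities
$$q_S=\frac{1+x_S-x_R+\sqrt{(1-x_S-x_R)^2-4x_Sx_R}}{2},\qquad q_R=q_S-x_S+x_R. \tag{3}$$
They solve
$$q_S(1-q_R)=x_S,\qquad q_R(1-q_S)=x_R, \tag{4}$$
and $1-q_S=x_R+O(\epsilon^2)$, $1-q_R=x_S+O(\epsilon^2)$. Define
$$\chi=\frac1\alpha+\frac1p-1,\qquad \theta=\arccos\Big(\frac f2\sqrt{\frac{\lambda_S}{\lambda_T}}\Big),\qquad \nu=\chi\,\frac{\sin\theta}{\theta}\sqrt{\lambda_S\lambda_T}. \tag{5}$$
The angle $\theta\in[\pi/3,\pi/2]$ does not depend on $\epsilon$, and $\nu$ is proportional to $\epsilon$.

The first proposition gives the exponential lower bound and shows that its exponent is exact.

**Proposition III.1.** *Under the assumptions of Section II, let $q_S,q_R$ be given by (3). The network is stable for all small $\epsilon$, and*
$$\bar D=\Big(\frac1{1-\delta}\Big)^{(1+o(1))/\nu}. \tag{6}$$
*Moreover, for every fixed $s>0$,*
$$\lim_{\epsilon\to0}\Pr\big(|Q|\le e^{s/\nu}\big)=\min\{1,(1-\delta)e^s\}. \tag{7}$$

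*Proof.* See Sections IV-A to IV-D. ∎

For example, take a two-hop line with $p_{SD}=0$, $p_{SR}=p_{RD}=1$ and $\lambda_R=0$. Then
$$\ln\bar D\sim\frac{2\pi}{3\sqrt3\,\lambda_S}\ln\frac1{1-\delta}.$$
By (7), the large mean is not the effect of rare events. The backlog exceeds any fixed power of $1/\epsilon$ during a fraction $\delta+o(1)$ of all slots.

The second proposition treats two other choices of transmission probabilities.

**Proposition III.2.** *Under the assumptions of Section II, the following hold for all small $\epsilon$.*

*(a) If $q_S,q_R\in(0,1)$ are fixed, the network is stable and $\bar D=O(1)$.*

*(b) If $1-q_R\le\lambda_S/3$ and $1-q_S\le\lambda_R/3$, the network is stable and $\bar D\ge c\,\epsilon^{-2}$. This includes $q_S=q_R=1$.*

*Proof.* See Section IV-E. ∎

Take $q_k\ge\delta_k$ in (a). The three designs then have identical inner and outer bounds in [2], so these bounds cannot separate bounded delay from exponential delay. Also, no delay bound that is polynomial in $1/\epsilon$, $1/(1-q_S)$, $1/(1-q_R)$ and the reciprocal of the margin in (2) holds throughout the inner bound.

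## IV. Analysis

Define the workloads $W_S=Q_S/\alpha$ and $W_R=(Q_R+fQ_S)/p$. By (1),
$$W_k^t=W_k^0+x_kt-\sum_{n<t}U_k^n+M_k^t, \tag{8}$$
where $M_k$ is a martingale with bounded increments.

The *free chain* $X^t$ is the pair of queue lengths when neither node is limited by energy. Its *interior* consists of the states with both queues nonempty. Its two *faces* consist of the states with exactly one queue nonempty. Let $\zeta=\inf\{t\ge1:X^t=0\}$ and
$$g(\mathcal A)=\mathbb E_0\,\#\{0\le t<\zeta:X^t\in\mathcal A\}.$$
We write $\mathcal Lh(z)=\mathbb E_zh(X^1)-h(z)$ for the drift of a function $h$, and $\|\cdot\|_m$ for the $L^m$ norm.

The idea is as follows. If the free chain has long excursions, the node that harvests less spends all its energy, so the network is nonempty at least a fraction $\delta$ of the time. The measure $g$ limits how much of that time can be spent at moderate backlogs.

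### A. Battery Exhaustion

**Lemma IV.1.** *Fix $\eta>0$. Suppose that $1-q_k=O(\epsilon)$ for both nodes and that some $L\ge1$ satisfies*
$$\mathbb E_0\min(\zeta,L)\ge\frac{1+\eta}{1-\delta}. \tag{9}$$
*For $\epsilon$ below a threshold independent of $L$, the network is stable, and every set $\mathcal A$ satisfies*
$$\Pr(Q\in\mathcal A)\le(1-\delta)\,g(\mathcal A)+C\epsilon. \tag{10}$$

*Proof.* Let $i$ be the node with $\delta_i=\delta$, and let $j$ be the other node. Constants may depend on $\eta$ but not on $L$.

*Step 1: removing one battery.* Each transmission of $j$ is lone or coincides with a transmission of $i$. By (8) and the energy constraint at $i$, node $j$ transmits at most $(x_j+\delta)t+o(t)$ times by time $t$, almost surely. For small $\epsilon$ we have $x_j+\delta<\delta_j$, so $B_j$ vanishes only finitely often.

Let the *reduced chain* $(Q,B)$, with $B=B_i$, be the network in which $j$ needs no energy. Start it from the state of the network at time $n$, using the same inputs. The two agree forever with probability tending to one as $n\to\infty$. It therefore suffices to prove ergodicity and (10) for the reduced chain.

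*Step 2: the queues empty quickly after exhaustion.* Put
$$V=B+4(W_S+W_R)+2\cdot\mathbf 1\{B=0,\ Q_j=0\}.$$
The indicator can increase only in a slot with a lone transmission. By (8), the drift of $V$ at a state with $Q\ne0$ is at most

- $\delta-q_i+O(\epsilon)$, if $i$ is active;
- $\delta-2q_j+O(\epsilon)$, if $i$ is inactive and $Q_j>0$;
- $\delta-2\delta+O(\epsilon)$, if $B=Q_j=0$, since a harvest clears the indicator.

The drift is thus at most $-c$, and the increments are bounded.

Call a state *starved* if $Q_i>0$ and $B=0$. Let $\sigma$ be the time needed to reach $Q=0$. Azuma's inequality gives $\Pr(\sigma>n)\le e^{-cn}$ for $n\ge CV^0$. Hence, from a starved state,
$$\|\sigma\|_m\le C_m|Q^0|\qquad(m\ge1). \tag{11}$$

*Step 3: exhaustion occurs.* Start from $Q=0$, $B=b$, and let $\tau$ be the first time at which the state is starved. Until $\tau$, the queues follow the free chain. Put $\beta=(1-\delta)/(1+\eta/2)$ and $d=1-\delta-\beta>0$.

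If the free chain visits the origin more than $\lceil\beta n\rceil$ times in $n$ slots, then $\lceil\beta n\rceil$ independent copies of $\min(\zeta,L)$ sum to less than $n$. By (9) and the Chernoff bound for variables in $[0,L]$, this has probability at most $e^{-cn/L}$.

Suppose that both nodes toss their access coins in every slot. For small $\epsilon$, each of the following events has probability at most $e^{-cn}$:

- in more than $dn/5$ of the $n$ slots, some coin forbids transmission;
- node $j$ makes more than $dn/5$ lone transmissions (use (8) and $W_j\ge0$);
- node $i$ harvests more than $(\delta+d/5)n$ units.

In the free chain, $i$ is silent only if the state is the origin, some coin forbids transmission, or $j$ transmits alone. Outside the four events above, $i$ therefore transmits at least $(\delta+3d/5)n-1$ times. This exceeds its energy supply once $n\ge C(b+1)$. Thus $\Pr(\tau>n)\le4e^{-cn/L}$ for such $n$, and
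$$\|\tau\|_m\le C_m(b+L). \tag{12}$$

*Step 4: ergodicity.* A *cycle* runs from a state $(0,b)$ to starvation, and then to the next state $(0,b')$. Its mean length is at most $C(b+L)$. Since $b'\le\sigma$, Wald's identity and (11) give
$$\mathbb Eb'\le C\,\mathbb E|Q^\tau|\le C\epsilon\,\mathbb E\tau\le C\epsilon(b+L).$$
For small $\epsilon$ and $b\ge L$, we get $\mathbb Eb'\le b/2$, and the mean cycle length is at most $C(b-\mathbb Eb')$. Summing over cycles shows that the finite set $\{(0,b):b\le L\}$ has finite mean return times. With Step 2, it is reached almost surely from every state.

From $(0,b)$ with $b\ge1$, the chain can reach $(0,b-1)$ by passing one packet through $i$ while nothing is harvested. Hence the state $Q=0$, $B=0$ is accessible from every state. It also has a self-loop. The chain is therefore ergodic, with a stationary law $\Pi$.

*Step 5: comparison.* In stationarity the mean increment of $B$ is zero. So $\mathbb ET_i=\delta$, which implies $\Pi(Q=0)\le1-\delta$.

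Cut the trajectory at all visits to $Q=0$. By Kac's formula, $\Pi(Q\in\mathcal A)$ is the sum over $b$ of $\Pi(0,b)$ times the mean time that a segment from $(0,b)$ spends in $\mathcal A$. Before its first starvation, a segment follows a free excursion. These slots contribute at most $(1-\delta)g(\mathcal A)$.

By (11), the mean number of remaining slots is at most $C$ times the mean number of arrivals in the segment. By Kac's formula again, these slots contribute at most $C(\lambda_S+\lambda_R)$. This proves (10). ∎

### B. Excursions of the Free Chain

**Lemma IV.2.** *Let $q_S,q_R$ be given by (3), and let $N=N(\epsilon)$ satisfy $\nu\ln N\to s\in(0,\infty)$. Then*
$$g(\{|z|\le N\})\to e^s,\qquad \liminf_{\epsilon\to0}\mathbb E_0\min(\zeta,N^2/\epsilon^2)\ge e^s .$$

*Proof. Step 1: a function with constant drift.* Put
$$\kappa=\frac{f\alpha}{p},\qquad \gamma_R=\frac{1-q_R}{q_R},\qquad \gamma_S=(1+\kappa\gamma_R)\frac{1-q_S}{q_S},$$
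and define the quadratic form
$$F=W_S\Big(W_R-\frac\kappa2W_S\Big)+\frac{\gamma_S}2W_S^2+\frac{\gamma_R}2W_R^2 .$$
Since $W_R\ge\kappa W_S$, on the whole quadrant we have
$$F(z)\ge c\,\epsilon|z|^2. \tag{13}$$
By (4), $\mathbb E\Delta W=0$ in the interior. On the faces we have:

| Face | $\mathbb E\Delta W$ | $\nabla F$ in the coordinates $W$ |
|---|---|---|
| $Q_S=0$ | $q_S(1-q_R,\,-q_R)$ | $W_R\,(1,\,\gamma_R)$ |
| $Q_R=0$ | $q_R(-q_S,\,1-q_S)$ | $W_S\,(\gamma_S,\,1+\kappa\gamma_R)$ |

Thus $\nabla F\cdot\mathbb E\Delta W=0$ at every state, and $\mathcal LF=\mathbb EF(\Delta W)$.

The law of $\Delta W$ is a mixture of three fixed laws, with weights $\mathbb EU_S$, $\mathbb EU_R$ and $1-\mathbb EU_S-\mathbb EU_R$. So $\mathcal LF$ is affine in $(\mathbb EU_S,\mathbb EU_R)$, with bounded coefficients. Since $\mathcal LW_k=x_k-\mathbb EU_k$, there is a linear function $\Lambda$ with bounded coefficients such that
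$$\mathcal L(F+\Lambda)=\Gamma\quad\text{at every state}, \tag{14}$$
where $\Gamma$ is the interior value of $\mathbb EF(\Delta W)$. In the interior,
$$\mathbb E(\Delta W_S)^2=\frac{2\lambda_S(1-\lambda_S)}{\alpha^2},\qquad \mathbb E(\Delta W_R)^2=\frac{2x_R}{p}+O(\epsilon^2),$$
$$\mathbb E\,\Delta W_S\Delta W_R=\frac{f\lambda_S(1-\lambda_S)}{\alpha p}-x_Sx_R .$$
The first term of $F$ therefore contributes exactly $-x_Sx_R$, and
$$\Gamma=\chi\,x_Sx_R+O(\epsilon^3). \tag{15}$$

*Step 2: a harmonic function.* In the interior, the increments $\Delta Q_S$ and $\Delta Q_R$ have variances
$$\epsilon d_S^2=2\lambda_S+O(\epsilon^2),\qquad \epsilon d_R^2=2\lambda_T+O(\epsilon^2)$$
and covariance $-f\lambda_S+O(\epsilon^2)$. Write their correlation as $-\cos\theta_\epsilon$, so that $\theta_\epsilon=\theta+O(\epsilon)$. Make the linear change of variables given in polar form by
$$Q_S=d_S\,r\sin\phi,\qquad Q_R=d_R\,r\sin(\theta_\epsilon-\phi),\qquad 0\le\phi\le\theta_\epsilon .$$
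Then $c|z|\le r\le C|z|$. An interior increment has mean zero and covariance $\epsilon I$, and it is nonzero with probability $O(\epsilon)$.

The first term of $F$ equals $Q_S(Q_R+fQ_S/2)/(\alpha p)$, and $fd_S/2=d_R\cos\theta+O(\epsilon)$. Hence
$$F=Kr^2\big(\sin(2\phi+\omega)+\mu\big),\qquad K=\frac{d_Sd_R\sin\theta}{2\alpha p}+O(\epsilon),\qquad \omega,\mu=O(\epsilon).$$
Its interior drift is $\Gamma=\frac\epsilon2\nabla^2F=2\epsilon K\mu$. By (15),
$$\mu=\frac{\chi\sqrt{\lambda_S\lambda_T}}{2\sin\theta}+O(\epsilon^2).$$

Let $\psi(\phi)$ be the polar angle of the vector $(\cos(2\phi+\omega),\,\sin(2\phi+\omega)+\mu)$, chosen close to $2\phi$. Then
$$\psi(\phi)=2\phi+\omega+\mu\cos2\phi+O(\epsilon^2),\qquad \psi'=2+O(\epsilon).$$
Let $a\phi+\omega'$ be the affine function that agrees with $\psi$ at $0$ and at $\theta_\epsilon$. Its slope satisfies
$$2-a=\frac{2\mu\sin^2\theta}{\theta}+O(\epsilon^2)=\nu+O(\epsilon^2). \tag{16}$$
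Define the harmonic function
$$\Phi=Kr^a\sin(a\phi+\omega').$$
In the radial and angular frame, $\nabla F$ has direction $(\sin\psi,\cos\psi)$. On both faces $\nabla\Phi$ has this same direction, so it too is orthogonal to the mean increment there.

By (13), $0<\psi<\pi$. Since $\psi'\ge1$, this gives $\sin\psi\ge c\min(\phi,\theta_\epsilon-\phi)$. The difference $\psi-a\phi-\omega'$ vanishes at both endpoints and has derivative $O(\epsilon)$, so it is $O(\epsilon)\sin\psi$. Also $F=(1+O(\epsilon))Kr^2\sin\psi$. Consequently, uniformly on the quadrant,
$$F=(1+O(\epsilon))\,r^{2-a}\,\Phi. \tag{17}$$

In a complex coordinate $Z$, the function $\Phi$ is the imaginary part of a constant multiple of $Z^a$. The quantities $2-a$, $\omega-\omega'$ and $\mu$ are all $O(\epsilon)$. For $r\ge2$, the second derivatives of $\Phi-F$ are therefore $O(\epsilon\ln r)$, and the third derivatives of $\Phi$ are $O(\epsilon/r)$. On any fixed finite set of states, $\Phi-F=O(\epsilon)$.

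*Step 3: rough occupation bounds.* Define $\rho=\epsilon r^{-1/2}$ in the interior and $\rho=r^{1/2}$ on the faces. Let
$$J=h^{6/7},\qquad h=r^{7/4}\sin(7\phi/4+\theta/8).$$
The function $h$ is positive and harmonic. So $cr^{3/2}\le J\le r^{3/2}$ and
$$\nabla^2J=-\tfrac6{49}h^{-8/7}|\nabla h|^2\le-cr^{-1/2}.$$

On the faces, the mean increment has length bounded away from zero. At $\phi=0$ its direction in the polar frame is $(-1,0)+O(\epsilon)$. At $\phi=\theta_\epsilon$ it is orthogonal to $\nabla F$ and decreases $Q_S$, so its direction is $(\cos2\theta,-\sin2\theta)+O(\epsilon)$. In both cases, the inner product of this direction with that of $\nabla J$ is $-\sin(\theta/8)+O(\epsilon)$.

Taylor's formula has remainder $O(\epsilon r^{-3/2})$ in the interior and $O(r^{-1/2})$ on the faces. Thus, for a constant $N_0$,
$$\mathcal LJ\le-c\rho+C\rho\,\mathbf 1\{|z|\le N_0\}\qquad(z\ne0).$$

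From a nonzero state, each change of state is a service without an arrival with probability at least $c$. Such a change lowers $2Q_S+Q_R$. Hence the expected number of moves made from states with $0<|z|\le N_0$ before $\zeta$ is bounded. The mean holding times are $O(1/\epsilon)$ in the interior and $O(1)$ on the faces. So the last term above has a bounded expected sum before $\zeta$.

Let $\zeta_N$ be the smaller of $\zeta$ and the first time at which $|X^t|>N$. Dynkin's formula now gives, for $z\ne0$,
$$\mathbb E_z\sum_{t<\zeta}\rho(X^t)\le C|z|^{3/2},\qquad \mathbb E_zJ(X^{\zeta_N})\le C|z|^{3/2}. \tag{18}$$
For $0<|z|\le N$ we have $\rho\ge c\epsilon N^{-1/2}$. Applying (18) at the first entrance to this set, we obtain from every initial state
$$\mathbb E\,\#\{t<\zeta:|X^t|\le N\}\le CN^2/\epsilon. \tag{19}$$

A solitary packet leaves in bounded mean time. So an excursion from the origin reaches two or more packets with probability $O(\epsilon^2)$, and it holds at most three at that moment. With (18), this gives
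$$g(\{|z|=1\})=O(\epsilon),\qquad \sum_{|z|\ge2}g(z)\rho(z)=O(\epsilon^2),\qquad {\Pr}_0(\zeta_N<\zeta)=O(\epsilon^2N^{-3/2}). \tag{20}$$

*Step 4: the sharp estimate.* Put
$$\Psi=F+\Lambda+(\Phi-F)\,\mathbf 1\{|z|\ge2\}.$$
By (14) and Step 2, its drift is as follows.

- At the origin it is $\Gamma+O(\epsilon^3)$, since two arrivals are needed to reach $|z|\ge2$.
- For $|z|=1$ it is $O(\epsilon^2)$.
- In the interior it is $O(\epsilon^2/r)$. For large $r$, this holds because $\Psi=\Phi+\Lambda$ is harmonic, so only the third-order remainder survives. For bounded $r$, use (14) and $\Phi-F=O(\epsilon)$.
- On the faces with $|z|\ge2$ it is $O(\epsilon\ln(2+r))$. For large $r$, the first-order term of $\Phi-F$ vanishes. Bounded $r$ is treated as before.

The last two bounds are $O(\epsilon\rho)$. Start from the origin and write $Y=X^{\zeta_N}$. Dynkin's formula, (20) and (14) give
$$\mathbb E(\Phi+\Lambda)(Y)=\Gamma+O(\epsilon^3),\qquad \mathbb E(F+\Lambda)(Y)=\Gamma\,\mathbb E\zeta_N .$$
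By (20), $\mathbb E|\Lambda(Y)|=O(\epsilon^2N^{-1/2})=o(\Gamma)$. If $Y\ne0$, then $N<|Y|\le N+2$, and (16) shows that $r^{2-a}\to e^s$ uniformly at such states. Using (17), we conclude that
$$\mathbb EF(Y)=(e^s+o(1))\Gamma,\qquad \mathbb E\zeta_N\to e^s. \tag{21}$$

This gives $\liminf g(\{|z|\le N\})\ge e^s$. For the reverse inequality, apply (21) to $N'=N/\epsilon$, which also satisfies $\nu\ln N'\to s$. By (13), $\Pr_0(\zeta_{N'}<\zeta)\le C\epsilon/N'^2$. With (19),
$$g(\{|z|\le N\})\le\mathbb E\zeta_{N'}+\frac{C\epsilon}{N'^2}\cdot\frac{N^2}{\epsilon}=e^s+o(1).$$

Finally, the Markov property and (19) give $\mathbb E\zeta_N^2\le C(N^2/\epsilon)\,\mathbb E\zeta_N$. The second claim follows from $\min(\zeta,L)\ge\zeta_N-\zeta_N^2/L$ with $L=N^2/\epsilon^2$. ∎

### C. Upper Bound

Let $q_S,q_R$ be given by (3), and put $s^*=\ln\frac1{1-\delta}$. Fix $s>s^*$ and set $L=e^{2s/\nu}/\epsilon^2$. By Lemma IV.2, condition (9) holds for some fixed $\eta>0$ and all small $\epsilon$. The network is therefore stable.

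Consider a cycle of the reduced chain from $(0,b)$, and let $Q^\star=\max_{t\le\tau}|Q^t|$. By (4), before $\tau$ the workload $W_k$ has nonpositive drift whenever $Q_k>0$. Also, $W_S=0$ when $Q_S=0$, and $W_R=\kappa W_S$ when $Q_R=0$. Looking back to the last time each queue was empty, we obtain
$$Q^\star\le C\Big(1+\max_{t\le\tau}|\tilde M^t|\Big),$$
where $\tilde M$ is the martingale in the Doob decomposition of $W$. Its increments are bounded. The Burkholder–Davis–Gundy inequality, (12) and (11) then give
$$\|Q^\star\|_m+\|\sigma\|_m\le C_m\sqrt{b+L}. \tag{22}$$

Start with an empty battery, and let $b_n$ be the battery level after $n$ cycles. By (22),
$$\|b_{n+1}\|_m\le C_m(\|b_n\|_m+L)^{1/2},$$
so $\sup_n\|b_n\|_m\le C_mL$ for every $m$.

The sum of $|Q^t|^m$ over a cycle is at most $(\tau+\sigma)(Q^\star+2\sigma)^m$. By (12), (22) and the Cauchy–Schwarz inequality, its mean is at most $C_mL^{1+m/2}$ for every cycle. The first $n$ cycles cover the first $n$ slots. Averaging over these slots and applying Fatou's lemma gives the stationary bound $\mathbb E|Q|^m\le C_mL^{1+m/2}$. Hence
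$$\mathbb E|Q|\le C_mL^{1/2+1/m}.$$
Let $\epsilon\to0$, then $m\to\infty$, and then $s\downarrow s^*$. We obtain
$$\limsup_{\epsilon\to0}\nu\ln\mathbb E|Q|\le s^*. \tag{23}$$

### D. Lower Bound

For every $s>0$, Lemmas IV.1 and IV.2 give
$$\limsup_{\epsilon\to0}\Pr(|Q|\le e^{s/\nu})\le(1-\delta)e^s. \tag{24}$$
When $s<s^*$, the right side is less than one, so $\mathbb E|Q|\ge c\,e^{s/\nu}$. Together with (23), this shows that $\nu\ln\mathbb E|Q|\to s^*$. Since $\nu\ln\epsilon\to0$, (6) follows.

For $s'>s^*$, Markov's inequality and (23) give $\Pr(|Q|>e^{s'/\nu})\to0$. For $0<s\le s^*$, the two lemmas give
$$\Pr(e^{s/\nu}<|Q|\le e^{s'/\nu})\le(1-\delta)(e^{s'}-e^s)+o(1).$$
Letting $s'\downarrow s^*$ yields $\liminf\Pr(|Q|\le e^{s/\nu})\ge(1-\delta)e^s$. With (24), this proves (7) and completes the proof of Proposition III.1.

### E. Other Transmission Probabilities

For Proposition III.2(a), each transmission is lone with conditional probability at least $\min(1-q_S,1-q_R)$. By (8), each node spends energy at rate $O(\epsilon)$. Both batteries thus vanish only finitely often. As in Step 1 of Lemma IV.1, it suffices to study the free chain.

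The sum $G=W_S+W_R$ has drift at most $-c$ away from the origin and $O(\epsilon)$ at the origin. By Foster's criterion the chain is ergodic, and $\Pr(Q\ne0)=O(\epsilon)$. Moreover,
$$\mathcal LG^2\le-2cG+C\big(\epsilon+\mathbf 1\{Q\ne0\}\big).$$
Averaging over time gives $\mathbb EG=O(\epsilon)$, so $\bar D=O(1)$.

For (b), consider the free chain in the interior. The increments of $Q_k$ dominate those of a walk with Bernoulli arrivals of mean $\lambda_k$ and independent Bernoulli departures of mean at most $\lambda_k/3$. Such a walk ever falls below its starting point with probability at most $1/3$. Each entrance to the interior is therefore permanent with probability at least $1/3$. The interior is accessible from the origin, so $\mathbb E_0\zeta=\infty$. Lemma IV.1 then applies with $\eta=1$ and a large $L$, and the network is stable.

Let $N\ge1$. An excursion reaches two or more packets with probability $O(\epsilon^2)$, and its mean duration before that is $1+O(\epsilon)$. Afterwards, it makes at most three sojourns in the interior and four on the faces, in expectation.

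In the interior, $Q_S$ is a nearest-neighbor walk with drift at least $2\lambda_S/3$. So each interior sojourn spends at most $CN/\epsilon$ expected slots in $\{|z|\le N\}$. On the faces, $G$ has drift at most $-1/2$, so each face sojourn spends at most $CN$ expected slots in that set. Hence
$$g(\{|z|\le N\})\le1+C\epsilon N .$$
Take $N=c/\epsilon$ with $c$ small. By (10), $\Pr(|Q|>N)\ge\delta/2$. Thus $\mathbb E|Q|\ge c/\epsilon$ and $\bar D\ge c\,\epsilon^{-2}$.

## V. Conclusion

For the energy harvesting relay network of [2] with unequal harvesting rates, we showed that a point deep in the inner bound can have a mean delay exponential in the reciprocal of the load. We found the exact exponent for the transmission probabilities (3). We also showed that transmitting whenever possible makes the backlog diverge in light traffic. Any extension of the bounds of [2] that distinguishes these designs from those with bounded delay must use more than $\min(\delta_k,q_k)$. We have not proved that (3) is the worst choice of transmission probabilities, and we have not treated equal harvesting rates or finite batteries.
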